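\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\spr}{\operatorname{spr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\oA}{\overline{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}

\title{In-Network Computation of Generic Linear Transforms on Hamiltonian Digraphs by Long Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kar, P\"uschel and Moura stated that, on an $N$-node digraph with all self-loops and a Hamiltonian cycle, almost every complex linear transform can be computed by $N$ local linear iterations with time-varying complex weights. The argument they outline rests on algebraic geometry. We give a short, complete proof whose tools are long division, determinants and the fundamental theorem of algebra. The transform is written as a polynomial in the cyclic shift, and linear factors are divided off one at a time. For $N\geq 2$ the proof needs only $N-1$ iterations, which is optimal on the directed cycle. It also gives the weights, for almost every transform, in terms of polynomial roots and null vectors.
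\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a network of $N$ agents in which agent $n$ holds a number $z_n\in\CC$ and wants the $n$-th entry of $T\bz$, where $T\in\CC^{N\times N}$ is given and $\bz=[z_1\cdots z_N]^{\top}$. The available links are recorded in a matrix $\oA\in\{0,1\}^{N\times N}$ with unit diagonal: $\oA_{nl}=1$ when agent $n$ can hear agent $l$. Each agent stores a single number, and in each round replaces it by a weighted sum of the numbers it hears,
\begin{align}
\label{eq:update}
z_n(i)=\sum_{l\,:\,\oA_{nl}=1}a_{nl}(i)\,z_l(i-1),\qquad z_n(0)=z_n .
\end{align}
The complex weights $a_{nl}(i)$ may depend on $T$ but not on $\bz$. The main theorem of Kar, P\"uschel and Moura~\cite[Theorem IV.2]{KPM} says that if the digraph of $\oA$ has a Hamiltonian cycle, then $N$ rounds suffice for \emph{almost all}\footnote{Here \emph{almost all} means all matrices outside the zero set of some nonzero polynomial in the entries. Such a zero set is closed and has Lebesgue measure zero, so it is nowhere dense. This covers both the topological and the measure-theoretic sense of the phrase in~\cite{KPM}.} $T$. The purpose of this paper is to prove that theorem by elementary means.

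For averaging on connected undirected graphs, finite-time schemes come from factoring a scalar polynomial in one fixed weight matrix~\cite{SKM,SK}. For general $T$, the argument of~\cite{KPM} repeatedly applies a theorem on products of two sparsity patterns. The proofs are omitted there. The outline passes from a combinatorial condition to the rank of a Jacobian, then to algebraic independence, and then to solvability for almost all $T$. The shortest argument of this kind that we know is due to Ye~\cite[Lemma 5.1]{Ye}. It treats ordinary bidiagonal factors, and it carries over to the cyclic ones needed here. Its Jacobian computation is brief, but the conclusion depends on the differential criterion for dominance and on Chevalley's theorem, and no factors are produced. Recent work on structured factorizations uses the same method~\cite{JK}.

The closest earlier statement is a theorem of Lam and Pylyavskyy, by which a generic matrix polynomial with unit upper triangular constant term is a product of cyclic bidiagonal factors called whirls. Up to normalization, it contains the existence assertion of Theorem~\ref{thm:cycle} below, so we do not claim the count $N-1$ as new. We know that theorem from the survey~\cite[Theorem 4.1]{Lam}, which states it without proof; our comparison of proofs is with~\cite{KPM} and~\cite{Ye}.

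Our contribution is a proof of about one page that uses none of these results. It has no Jacobian, no dimension theory and no theorem on images of polynomial maps. We give a division procedure, observe that one polynomial detects its possible failure, and check that it does not fail on a single example. The ingredients are classical. Dividing off a first-order factor is reduction of order for difference equations, or right division in the sense of Ore~\cite{Ore}. The matrix $P(x)$ below is a form of the Floquet symbol of a periodic difference operator; see~\cite[Section 2]{Izo}. The test for common roots is Sylvester's resultant.

Section~\ref{sec:prelim} fixes notation and recalls the resultant. Section~\ref{sec:fact} factors generic cyclically banded matrices, and Section~\ref{sec:main} deduces the results on networks. Section~\ref{sec:disc} comments on their limits.

\section{Problem Formulation and Preliminaries}
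\label{sec:prelim}

For $N=1$ one round computes every transform, so we assume $N\geq2$ throughout.

\noindent\textbf{Notation}. Indices of entries are read modulo $N$. We write $I$ for the identity, $\be_1$ for the first standard basis vector, and $\adj M$ for the adjugate of $M$, so that $M\adj M=(\det M)I$. Let $S$ be the cyclic shift, $(S\bv)_n=v_{n+1}$. Every $P\in\CC^{N\times N}$ has a unique expansion $P=\sum_{j=0}^{N-1}D_jS^j$ with diagonal matrices $D_j$. The term $D_jS^j$ holds the entries $P_{n,n+j}$, which form the \emph{$j$-th cyclic diagonal} of $P$. For a scalar $x$, put
\begin{align*}
P(x)=\sum_{j=0}^{N-1}x^jD_jS^j .
\end{align*}
For $0\leq k\leq N-1$, let $\cB_k$ be the space of matrices with $D_j=0$ for all $j>k$. In particular $\cB_{N-1}=\CC^{N\times N}$.

\noindent\textbf{Problem formulation}. As in~\cite{KPM}, let $\spr(\oA)$ be the space of complex matrices that vanish wherever $\oA$ does. A round of~\eqref{eq:update} multiplies the state by an element of this space. Computing $T$ in $d$ rounds therefore means writing
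\begin{align*}
T=A_dA_{d-1}\cdots A_1,\qquad A_i\in\spr(\oA).
\end{align*}
The directed cycle with self-loops has $\oA=I+S$ and $\spr(\oA)=\cB_1$.

\noindent\textbf{Resultants}. Fix $r,s\geq1$, and let $f,g\in\CC[x]$ have degrees at most $r$ and $s$. The linear map $(\alpha,\beta)\mapsto\alpha f+\beta g$ sends pairs with $\deg\alpha<s$ and $\deg\beta<r$ to polynomials of degree less than $r+s$. Its determinant in the monomial bases, $\Res(f,g)$, is a polynomial in the coefficients of $f$ and $g$. If $\deg f=r$, then
\begin{align}
\label{eq:res}
\Res(f,g)\neq0\quad\Longleftrightarrow\quad f\text{ and }g\text{ have no common root}.
\end{align}
Indeed, a common root keeps the constant $1$ out of the image. If there is no common root, then $\alpha f+\beta g=0$ forces $f$ to divide $\beta$, so $\beta=0$ and then $\alpha=0$.

\noindent\textbf{Key idea}. A circulant $T$ is a scalar polynomial in $S$ of degree at most $N-1$, so it splits into linear factors, all of which lie in $\cB_1$. A general $T$ is still a polynomial in $S$, but its diagonal coefficients need not commute with $S$. We show that the usual factor theorem survives. The role of a root is played by a number $x$ together with a null vector of $T(x)$ that has no zero entry.

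\section{A Generic Banded Factorization}
\label{sec:fact}

Let $1\leq k\leq N-1$, let $P\in\cB_k$, and let $C=\diag(c_1,\ldots,c_N)$. For any $Q\in\cB_{k-1}$, the matrix $R=P-Q(S-C)$ lies in $\cB_k$. It is diagonal exactly when
\begin{align}
\label{eq:horner}
Q_{n,n+j-1}=P_{n,n+j}+c_{n+j}\,Q_{n,n+j}\qquad\text{for all $n$ and $j=k,k-1,\ldots,1$}.
\end{align}
Since $Q_{n,n+k}=0$, this recursion has exactly one solution $Q\in\cB_{k-1}$. We call it the \emph{quotient} of $P$ by $S-C$. Its entries are polynomials in the entries of $P$ and $C$.

\begin{lemma}
\label{lem:factor}
Suppose that $P(x)\bv=0$, where $x\in\CC$ and $\bv\in\CC^N$ has no zero entry. Put
\begin{align}
\label{eq:C}
c_n=x\,v_{n+1}/v_n,\qquad n=1,\ldots,N,
\end{align}
and let $Q$ be the quotient of $P$ by $S-C$. Then $P=Q(S-C)$.
\end{lemma}

\begin{IEEEproof}
Write $P=Q(S-C)+R$ with $R$ diagonal. Right multiplication by $C$ preserves each cyclic diagonal. Right multiplication by $S$ moves the $j$-th cyclic diagonal of $Q$ to the $(j+1)$-th, where $j+1\leq k\leq N-1$. Hence
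\begin{align*}
P(x)=Q(x)(xS-C)+R .
\end{align*}
Both $P(x)$ and, by~\eqref{eq:C}, $xS-C$ annihilate $\bv$. So $R\bv=0$. As $R$ is diagonal and $\bv$ has no zero entry, $R=0$.
\end{IEEEproof}

It remains to show that, for almost all $P$, the lemma can be applied repeatedly until the quotient lies in $\cB_1$.

\begin{theorem}
\label{thm:band}
For each $1\leq k\leq N-1$ there is a polynomial $\Delta_k$ on $\cB_k$ such that
\begin{itemize}
\item[(a)] every $P\in\cB_k$ with $\Delta_k(P)\neq0$ is a product of $k$ matrices in $\cB_1$;
\item[(b)] $\Delta_k\big((S-I)^k\big)\neq0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Take $\Delta_1=1$. Let $k\geq2$, and suppose that $\Delta_{k-1}$ has been found.

Given $P\in\cB_k$, a scalar $x$ and a vector $\bv$ with no zero entry, define $C$ by~\eqref{eq:C} and $Q$ by~\eqref{eq:horner}. Then $\Delta_{k-1}(Q)$ is a polynomial in the entries of $P$ and the ratios $xv_{n+1}/v_n$. So for a large enough fixed integer $m$,
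\begin{align*}
G(P,x,\bv)=(v_1\cdots v_N)^m\,\Delta_{k-1}(Q)
\end{align*}
is a polynomial in $P,x,\bv$ that is divisible by $v_1\cdots v_N$. Define
\begin{align*}
f_P(x)=\det P(x),\qquad g_P(x)=G\big(P,\,x,\,\adj(P(x))\,\be_1\big),\qquad \Delta_k(P)=\det(D_k)\,\Res(f_P,g_P).
\end{align*}
In the resultant we take $r=kN$ and any fixed $s\geq1$ that bounds $\deg g_P$ for all $P$. Then $\Delta_k$ is a polynomial in the entries of $P$. The coefficient of $x^{kN}$ in $f_P$ is $\pm\det D_k$, so~\eqref{eq:res} gives
\begin{align}
\label{eq:test}
\Delta_k(P)\neq0\quad\Longleftrightarrow\quad \det D_k\neq0\ \text{ and }\ g_P(x)\neq0\text{ at every root $x$ of $f_P$}.
\end{align}
At any root $x$ of $f_P$, the vector $\bv=\adj(P(x))\,\be_1$ satisfies $P(x)\bv=f_P(x)\be_1=0$.

(a) Suppose $\Delta_k(P)\neq0$. Then $f_P$ has degree $kN$; let $x$ be any of its roots. Since $g_P(x)\neq0$, the vector $\bv$ has no zero entry and $\Delta_{k-1}(Q)\neq0$. Lemma~\ref{lem:factor} gives $P=Q(S-C)$, and by induction $Q$ is a product of $k-1$ matrices in $\cB_1$.

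(b) Let $P=(S-I)^k$, so that $D_k=I$ and $P(x)=(xS-I)^k$. Let $x$ be a root of $f_P$. The eigenvalues of $S$ are the $N$ distinct $N$-th roots of unity. Hence $x^N=1$, and the kernel of $P(x)$ is the line spanned by the vector with entries $x^{-n}$. Thus $P(x)$ is a circulant of rank $N-1$. Its adjugate is therefore a nonzero circulant, and so has a nonzero first column $\bv$. As $\bv$ lies in the kernel, $v_n=\gamma x^{-n}$ for some $\gamma\neq0$. Now~\eqref{eq:C} gives $C=I$, so the quotient is $Q=(S-I)^{k-1}$. By induction $g_P(x)\neq0$, and~\eqref{eq:test} gives $\Delta_k(P)\neq0$.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We treat the directed cycle first, and then pass to Hamiltonian digraphs.

\begin{theorem}
\label{thm:cycle}
Let $N\geq2$ and $\oA=I+S$. Almost every $T\in\CC^{N\times N}$ is a product of $N-1$ matrices in $\spr(\oA)$. No $T$ with $T_{1,N}\neq0$ is a product of fewer.
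\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:band} with $k=N-1$. By (b), $\Delta_{N-1}$ is a nonzero polynomial on $\cB_{N-1}=\CC^{N\times N}$. By (a), every $T$ outside its zero set has the required factorization. A product of at most $N-2$ matrices in $\cB_1$ lies in $\cB_{N-2}$, so its $(1,N)$ entry is zero.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Let $N\geq2$, and let $\oA\in\{0,1\}^{N\times N}$ have unit diagonal and a Hamiltonian cycle in its digraph. Then almost every $T\in\CC^{N\times N}$ can be written as
\begin{align*}
T=A_{N-1}\cdots A_1,\qquad A_i\in\spr(\oA).
\end{align*}
\end{theorem}

\begin{IEEEproof}
As in~\cite{KPM}, we use only the self-loops and the links of the cycle. Relabel the agents so that $\oA_{n,n+1}=1$ for all $n$. This conjugates every matrix by the same permutation matrix, which preserves products and the meaning of ``almost every''. Now $\cB_1\subseteq\spr(\oA)$, and Theorem~\ref{thm:cycle} applies.
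\end{IEEEproof}

Appending the factor $A_N=I$ gives exactly $N$ factors, which is~\cite[Theorem IV.2]{KPM}.

\noindent\textbf{Computing the weights}. The question of how to find the weights is raised in~\cite[Section V]{KPM}. The proof above answers it in exact arithmetic, given the ability to extract polynomial roots. Label the agents along the cycle and set $P=T$. For $i=1,\ldots,N-2$:
\begin{enumerate}
\item choose a root $x$ of $\det P(x)$ and a nonzero vector $\bv$ with $P(x)\bv=0$;
\item set $A_i=S-C$, with $C$ given by~\eqref{eq:C};
\item replace $P$ by its quotient~\eqref{eq:horner}, where $k=N-i$.
\end{enumerate}
Finally set $A_{N-1}=P$.

If $\Delta_{N-1}(T)\neq0$, every sequence of choices succeeds. Indeed, the proof of Theorem~\ref{thm:band}(a) allows any root $x$ and shows that $\adj P(x)\neq0$ there. So the kernel of $P(x)$ is a line, and all its nonzero vectors give the same $C$. The polynomials $\Delta_k$ never have to be computed.

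\section{Discussion}
\label{sec:disc}

On a Hamiltonian digraph with self-loops, designing the iterations for a generic complex transform is much like splitting a polynomial into linear factors. Every round but the last comes from one root and one null vector. The single example $(S-I)^{N-1}$ shows that the process almost never breaks down.

With $N-1$ rounds, neither the exceptional set nor the complex weights can be avoided in general. Take the directed cycle with $N=3$, and let $T=I+\diag(t_1,t_2,t_3)S^2$. If $T$ is a product of two matrices in $\cB_1$, their diagonal parts are mutually inverse and can be rescaled to $I$. Comparing first cyclic diagonals then gives $T=(I+WS)(I-WS)$ with $W=\diag(w_1,w_2,w_3)$, so $t_n=-w_nw_{n+1}$. For $(t_1,t_2,t_3)=(1,1,0)$ there is no solution. For $(1,1,1)$ there is no real solution, since $t_1t_2t_3=-(w_1w_2w_3)^2$.

Two matters are not addressed here. One is the numerical conditioning of the procedure, which divides by the entries of a null vector. The other, already raised in~\cite{KPM}, is the number of rounds needed on a strongly connected digraph with no Hamiltonian cycle.

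\end{document}
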